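# Probabilistic logic with independence: a trichotomy for minor-closed classes of networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A PPL network attaches logical constraints and probabilistic assessments to a directed acyclic graph. Cozman, de Campos and Rocha stated that satisfiability is NP-complete for networks of bounded treewidth and $\mathrm{NP}^{\mathrm{PP}}$-complete otherwise. Their upper bounds presuppose that some satisfying distribution has a short description. We replace this statement with a classification covering every infinite minor-closed class of auxiliary graphs, with no bound on the number of parents. If the class omits a star, the problem is $\exists\mathbb R$-complete. If it contains all stars but omits some $K_{2,t}$, the problem is $\exists\mathbb R^\Sigma$-hard and lies in the counting hierarchy. If it contains every $K_{2,t}$, the problem is NEXP-complete. In the middle case we prove completeness only for forests of stars, and the upper bound uses algebraic lemmas from a recent preprint of Meiburg.

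*Keywords:* Probabilistic logic; Graph-theoretic models; Graph minors; Existential theory of the reals; Counting hierarchy

## 1. Introduction

Probabilistic logic asks whether a collection of assessments is consistent. Andersen and Hooker [3] added the independence relations of a Bayesian network to this question. Cozman, de Campos and Rocha [8] developed the idea into *PPL networks*. Their main result, Theorem 11 of [8], states that consistency is NP-complete for bounded treewidth and $\mathrm{NP}^{\mathrm{PP}}$-complete for multi-connected networks.

The membership proofs take a satisfying distribution as a certificate, without bounding its length. There are two obstacles to such a bound. Probabilities may be forced to be irrational. Moreover, the input does not list the conditional probability tables, so a node may have exponentially many unknown parameters.

In this paper we determine what sparsity of the graph achieves against these obstacles. The dividing line is the presence of large $K_{2,t}$ minors. Without them the problem lies in the counting hierarchy, even though tables can be exponentially large. This covers polytrees and outerplanar networks. With them the problem is NEXP-complete, already when only two nodes have parents.

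Section 2 gives definitions and discusses related work. Section 3 develops upper bounds, and Section 4 develops reductions. Section 5 states the classification and compares it with [8]. All proofs are collected in Appendix A.

## 2. PPL networks and their certificates

### 2.1. Networks, tables and events

A PPL network $\mathcal N=(\mathcal G,\mathcal L,\mathcal A)$ has three parts:

- a directed acyclic graph $\mathcal G$ on Boolean variables;
- a list $\mathcal L$ of formulas that must have probability one;
- a list $\mathcal A$ of assessments $\alpha P(\varphi)\le P(\phi\wedge\varphi)\le\beta P(\varphi)$, with $\alpha,\beta$ rational.

Formulas are in conjunctive normal form. We write $S$ for the input length.

**Definition 1.** `PPL-inference` asks whether some distribution satisfies $\mathcal L$, $\mathcal A$ and the Markov condition of $\mathcal G$.

The Markov condition means that the distribution factorizes into *tables* $p_Y(x)=P(Y=1\mid\mathrm{pa}(Y)=x)$.

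The *auxiliary network* of [8] adds a node for each non-unit clause in $\mathcal A$. This node is a child of the variables of the clause, and it has a fixed table that computes the clause. Let $n$ be the number of nodes of the auxiliary network. Its underlying undirected graph is the *auxiliary graph*. The *family* of a node consists of the node and its parents. The *moral graph* joins any two members of a family.

Each formula in $\mathcal A$ is a conjunction of literals of the auxiliary network. Each clause in $\mathcal L$ says that a conjunction of literals has probability zero. Hence there are conjunctions $E_1,\dots,E_M$ and integer linear forms $\ell_1,\dots,\ell_r$ such that the constraints read

$$\ell_i(v)\ge0\quad(i\le r),\qquad v=(P(E_1),\dots,P(E_M)).$$

We measure their violation by $\mathrm{err}(v)=\sum_i\min(0,\ell_i(v))^2$.

**Example 2.** Take three isolated nodes with $P(X\wedge V)=P(Y\wedge V)=1/4$ and $P(X\wedge Y)=1/2$. The network is satisfiable, and its only solution has $P(X)=1/\sqrt2$.

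### 2.2. Complexity classes

Reductions are polynomial-time and many-one. The class $\exists\mathbb R$ consists of the problems reducible to the existential theory of the reals. The class $\exists\mathbb R^\Sigma$ is defined in the same way, except that terms may contain summation operators $\sum_{e=0}^1$ [5]. The counting hierarchy CH is the union of $\mathrm{PP},\mathrm{PP}^{\mathrm{PP}},\dots$. It is contained in PSPACE.

A *star* is a graph $K_{1,t}$. A class of graphs is *minor-closed* if it is closed under deleting vertices, deleting edges and contracting edges.

### 2.3. Brief comments on related work

Without independence, probabilistic satisfiability is NP-complete [9]. With polynomial constraints it is $\exists\mathbb R$-complete [18]. Ganian, Gründel and Wietheger [10] study treewidth for such languages, without a Markov condition.

The closest work after [8] is by Bläser, Dörfler, Liśkiewicz and van der Zander [6]. They prescribe the graph and use a richer language with summation. For linear probabilistic constraints they obtain $\exists\mathbb R$-hardness, and their upper bound is the succinct version of $\exists\mathbb R$, which contains NEXP. Our $\exists\mathbb R$-hardness result is a modest sharpening of theirs. Our main contributions are the CH bound for exponentially large tables, the NEXP lower bound on $K_{2,t}$, and the proof that no minor-closed class falls between the two. By contrast, for Bayesian networks whose tables are given, treewidth is the decisive parameter [15].

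Following work of Andrews, Garg and Schost [4], the inclusion $\exists\mathbb R\subseteq\mathrm{CH}$ was proved in 2026 by Meiburg [17] and by OpenAI [20]. It does not apply directly here, because our systems have exponentially many unknowns. We first reduce their number and then use lemmas from [17].

Several other ingredients are classical. These include the small-support argument of [9], the updating of one table at a time [16], the uncrossing of cuts [11], and Newman's rational approximation [19].

## 3. Short descriptions of large tables

We begin with facts that hold for all networks.

**Lemma 3.** `PPL-inference` *is in NEXP. Moreover, there is a polynomial $a$ such that, in an unsatisfiable network, every choice of tables has $\mathrm{err}(v)\ge\gamma$, where $\gamma=2^{-2^{a(S)}}$.*

To do better, we measure how much information must pass between two tables.

**Definition 4.** For a set $U$ of nodes of the auxiliary network, let $\partial U$ be the set of variables that occur both in the family of a node in $U$ and in the family of a node outside $U$. The *family connectivity* of the network is

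$$\lambda=\max_{Y\ne Z}\ \min\{|\partial U| : Z\in U,\ Y\notin U\}.$$

If every node has at most $d$ parents, then $\lambda\le d+1$, as one sees by taking $U=\{Z\}$. Also, each variable in $\partial U$ is the tail of an arc between $U$ and its complement. So small edge cuts give small $\lambda$. In particular, polytrees have $\lambda\le1$ whatever their in-degree.

Excluding $K_{2,t}$ does not give edge cuts of constant size, as the Farey graph shows (see [14]). It does give logarithmic ones.

**Lemma 5.** *Fix $t$. In an $n$-vertex graph with no $K_{2,t}$ minor, any two vertices can be separated by deleting $O(\log n)$ edges.*

When $\lambda$ is small, the effect of the whole network on a single table is summarized by few real numbers.

**Lemma 6.** *For each node $Y$ of $\mathcal G$ there are a list $\tau$ of at most $nM2^\lambda$ indeterminates and polynomial vectors $g(x;\tau)$, indexed by the parent configurations $x$ of $Y$, with the following property. For any choice of the other tables, there are values of $\tau$ in $[0,1]$ and a vector $v_0$ such that*

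$$v=v_0+\sum_xp_Y(x)\,g(x;\tau)\qquad\text{for every table }p_Y.$$

*Each coordinate of $g(x;\tau)$ is a sum of at most $2^n$ signed monomials of degree at most $n$. Each summand can be computed from its index in polynomial time.*

We shall replace $p_Y$ by a mixture of smoothed threshold functions of $g(x;\tau)$. This leaves one polynomial inequality in polynomially many unknowns, but of exponential degree.

Consider a family of integer polynomials, indexed by the input and by strings of polynomial length. Call it *accessible*, following [17], if:

- it has polynomially many variables;
- its degrees and coefficient lengths are at most $2^{\mathrm{poly}(S)}$;
- the sign and any specified bit of any specified coefficient are computable in a fixed level of CH.

**Lemma 7.** *Let $F$ be an accessible polynomial in $k$ variables, and let $\rho=2^K$, with $K$ given in binary. Suppose that either $F\ge1$ somewhere in $[-\rho,\rho]^k$, or $F<0$ on all of $\mathbb R^k$. Then a fixed level of CH decides which case holds.*

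**Theorem 8.** *For every constant $C$,* `PPL-inference` *restricted to networks with $\lambda\le C\log S$ is in CH.*

The preprint [17] is used only for Lemma 7 and for closure properties of accessible families. Deciding the same inequality by Renegar's parallel algorithm [22] gives the weaker bound PSPACE without it.

## 4. Encoding arithmetic in sparse networks

All our reductions have $\mathcal L$ empty and use only unconditional assessments on conjunctions of literals. They therefore create no clause nodes.

First, isolated nodes can perform arithmetic on probabilities from the rest of a network.

**Lemma 9.** *Suppose we are given a network, conjunctions $F_1,\dots,F_k$ of its literals, and a rational $\delta\in(0,1/2]$. Let $\Phi$ be a system of rational polynomial equations of degree at most two, in unknowns $r_1,\dots,r_k\in[\delta,1]$ and $u_1,\dots,u_m\in[0,1]$. In polynomial time one can add isolated nodes and assessments so that a solution $P$ of the old network extends to the new one if and only if $\Phi$ has a solution with $r_i=P(F_i)$ for all $i$.*

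Second, one node with many parents can check a computation.

**Lemma 10.** `PPL-inference` *is $\exists\mathbb R^\Sigma$-complete when the auxiliary graph is a forest of stars, and it is hard already for one star plus isolated vertices. It is also $\exists\mathbb R^\Sigma$-complete when the auxiliary network has in-degree $O(\log S)$.*

Third, two nodes with the same parents can be forced to be deterministic. Their table then gives the digits of an exponentially long number, and a few exact equations constrain all these digits at once. This adapts the usual digit encoding for subset-sum problems.

**Lemma 11.** `PPL-inference` *is NEXP-hard for networks in which two nodes have the same parents and all other nodes are roots. The auxiliary graph of these networks is some $K_{2,t}$ plus isolated vertices.*

## 5. The complexity of PPL networks

The preceding results combine into the classification.

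**Theorem 12.** *Let $\mathcal C$ be a minor-closed class with infinitely many nonisomorphic graphs. Restrict* `PPL-inference` *to networks whose auxiliary graph belongs to $\mathcal C$.*

*(a) If $\mathcal C$ omits some star, the problem is $\exists\mathbb R$-complete.*

*(b) If $\mathcal C$ contains all stars but omits some $K_{2,t}$, the problem is $\exists\mathbb R^\Sigma$-hard and belongs to CH.*

*(c) If $\mathcal C$ contains every $K_{2,t}$, the problem is NEXP-complete.*

In [8], a network has bounded treewidth if its auxiliary network has treewidth $O(\log S)$, and is multi-connected otherwise. Treewidth is defined there through the underlying graph, but the proof of their Lemma 7 uses the moral graph. We treat both readings.

**Corollary 13.** *The complexity of* `PPL-inference` *is as follows.*

| Restriction on the auxiliary network | Complexity |
|---|---|
| Underlying treewidth $0$ | $\exists\mathbb R$-complete |
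| Underlying treewidth at most $1$ | $\exists\mathbb R^\Sigma$-hard, in CH |
| Underlying treewidth at most $w$, for any $w\ge2$ | NEXP-complete |
| Moral treewidth $O(\log S)$ | $\exists\mathbb R$-complete |
| Multi-connected, in-degree $O(\log S)$ | $\exists\mathbb R^\Sigma$-complete, in CH |
| Multi-connected | NEXP-complete |

Under the first reading, the NP bound in Theorem 11 of [8] is false, since $\mathrm{NP}\ne\mathrm{NEXP}$. Under the second, it holds exactly if $\mathrm{NP}=\exists\mathbb R$. The multi-connected statement holds exactly if $\mathrm{NP}^{\mathrm{PP}}=\mathrm{NEXP}$. If one also assumes tables of polynomial size, it holds exactly if $\mathrm{NP}^{\mathrm{PP}}=\exists\mathbb R^\Sigma$. The hardness statements of [8] are unaffected.

## 6. Conclusion

On minor-closed classes, two families of graphs mark the changes in complexity. Stars introduce counting, and the graphs $K_{2,t}$ introduce exponentially many discrete choices. Unless $\mathrm{CH}=\mathrm{NEXP}$, such a class admits an algorithm in CH exactly when it omits some $K_{2,t}$.

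One gap remains. The lower bound in Theorem 12(b) is attained by forests of stars, but we do not know whether all polytrees can be handled in $\exists\mathbb R^\Sigma$. We have also not tried to optimize the level of CH in Theorem 8.

## Appendix A. Proofs

**Proof of Lemma 3.** Fix all tables except $p_Y$. Then $v$ is affine in $p_Y$. The tables that preserve $v$ form a nonempty polytope, cut from a unit cube by $M$ equations. A vertex of this polytope has at most $M$ entries outside $\{0,1\}$. Treating the nodes in turn, we can preserve any attainable $v$ while leaving at most $nM$ fractional entries in total.

An exponential-time machine guesses the positions of these entries and the values of all the others. Each $P(E_j)$ becomes an integer polynomial in at most $nM$ unknowns, with degree at most $n$ and coefficients of modulus at most $4^n$. The polynomial is computed by summing over all assignments. The resulting system can be decided in exponential time [22].

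For the gap, choose an integer $\Lambda=2^{\mathrm{poly}(S)}$ bounding every $\|\ell_i\|_1$. Then

$$\mathrm{err}(v)=\min_{s\in[0,1]^r}\sum_i(\ell_i(v)-\Lambda s_i)^2 .$$

For each guess, we are thus minimizing an integer polynomial over a unit cube of polynomial dimension. If the network is unsatisfiable, the minimum is positive. By [13], a positive minimum over $[0,1]^k$ of an integer polynomial of degree at most $d$, with coefficients bounded by $H$, is at least $(2H)^{-(2d)^{O(k)}}$. This gives $\gamma$. □

**Proof of Lemma 5.** Let $H$ be the graph and $u,u'$ the two vertices. Since $K_{2,t}$ is planar, $H$ has treewidth bounded in terms of $t$ [23]. It therefore has a rooted tree decomposition of bounded width and depth $O(\log n)$ [7]. Add $u,u'$ to every bag, and let $b=O(1)$ bound the bag sizes.

Let $W_i$ be the union of the bags of depth at most $i$. Each component $C$ of $H-W_i$ lies in the subtree of a single bag of depth $i+1$. That bag contains $C\cap W_{i+1}$ and all neighbours of $C$.

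We maintain a partition of the vertices into connected *groups*, with $u$ and $u'$ in different groups. We also maintain some *marked* edges and some *open* sets, subject to two invariants:

- every vertex of an open set is a group by itself;
- every edge between different groups is marked or has an end in an open set.

Initially all groups are singletons and $V(H)$ is the only open set.

At stage $i=0,1,\dots$, replace each open set $C$ by its *items*. These are the edges inside $W_i$ with an end in $C$, and the components of $H-W_i$ contained in $C$. Each $C$ has at most $b^2$ edge items, because they lie in one bag.

Process the items one at a time. For an edge, merge the groups of its ends. For a component, merge the groups of all its vertices and neighbours. If the merge would unite $u$ and $u'$, do not perform it. Instead, mark the edge or declare the component open.

Groups remain connected. Both invariants hold after the stage, since no item touches the vertices of another component item. Each newly open component is connected, is disjoint from the groups of $u$ and $u'$, and is adjacent to both. If there were $t$ such components, $H$ would have a $K_{2,t}$ minor.

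Consequently each stage marks at most $tb^2$ edges. After $O(\log n)$ stages no set is open, and every edge leaving the group of $u$ is marked. □

**Proof of Lemma 6.** The function $U\mapsto|\partial U|$ is the cut function of a hypergraph, with one hyperedge for each variable. It is symmetric and submodular, so

$$|\partial(U\setminus U')|+|\partial(U'\setminus U)|\le|\partial U|+|\partial U'|.$$

For every $Z\ne Y$, compute by maximum flow a set that contains $Z$, omits $Y$ and has boundary of size at most $\lambda$. Whenever two listed sets $U,U'$ intersect, one of their two differences has boundary of size at most $\lambda$. Replace $U$ by $U\setminus U'$, or $U'$ by $U'\setminus U$, accordingly. The union is preserved and the total size decreases. In polynomial time we obtain a partition $\mathcal U$ of the nodes other than $Y$ into sets with $|\partial U|\le\lambda$.

For an assignment $z$, let $\chi_{X,j}(z_X)$ indicate that $z_X$ satisfies all literals of $E_j$ on $X$. Then

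$$P(E_j)=\sum_z\prod_X\chi_{X,j}(z_X)\,P(z_X\mid z_{\mathrm{pa}(X)}).$$

For $U\in\mathcal U$, multiply the factors of the nodes in $U$, and sum out the variables that occur only in families of $U$. The result is a function $\tau_{U,j}$ on $\{0,1\}^{\partial U}$.

The summed variables belong to $U$. Bounding all other factors by one and summing in reverse topological order shows that $0\le\tau_{U,j}\le1$. The values of these functions form the list $\tau$.

The coefficient of $p_Y(x)$ in $P(E_j)$ is now

$$g_j(x;\tau)=\sum_{z:\,z_{\mathrm{pa}(Y)}=x}(2z_Y-1)\,\chi_{Y,j}(z_Y)\prod_{U\in\mathcal U}\tau_{U,j}(z_{\partial U}),$$

where $z$ ranges over assignments to the family of $Y$ and the sets $\partial U$. □

**Proof of Lemma 7.** We adapt the argument of [17, Section 2] to exponential degree. We use the following facts, which are Lemmas 1, 3, 4 and 5 of [17].

1. Accessible families are closed under a fixed number of applications of exponentially long sums and products, differentiation, and extraction of coefficients. The multivariate case follows by Kronecker substitution. This method goes back to [2].
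2. Let $f_i=x_i^D-h_i$, one for each variable, with $\deg h_i<D$, and let $J$ be their Jacobian determinant. If $\deg a\le e$, the trace of multiplication by $a$ on $\mathbb Q[x]/(f_i)_i$ is the coefficient of $\prod_ix_i^{D(e+1)-1}$ in $aJ\prod_i\sum_{j=0}^eh_i^jx_i^{D(e-j)}$.
3. If the first $\Delta$ power traces of an integer matrix of singly exponential order $\Delta$ are accessible, so is its characteristic polynomial.
4. Let $b\ne0$, $e$ and $w$ be accessible univariate polynomials. Suppose every real root of $b$ with $e=0$ and $w>0$ is simple. Then a fixed level of CH decides whether such a root exists.

Choose singly exponential $D$, a power of two with $D\ge2$ and $D>\deg F$. Choose a power of two $N>Dk\rho^D$ of singly exponential length. Consider the system

$$x_i^D=\frac ND\,x_i\,\partial_iF(x_1,\dots,x_k)\quad(i\le k),\qquad x_{k+1}^D=F(x_1,\dots,x_k).\tag{1}$$

If $F<0$ everywhere, (1) has no real solution. In the other case, $NF-\sum_{i\le k}x_i^D$ attains a positive maximum. At the maximizer, $F>0$ and the first $k$ equations hold. So (1) has a real solution.

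The system has the form in fact 2. Its quotient algebra is free over $\mathbb Z$, of rank $\Delta=D^{k+1}$. Hence the coordinates of its complex solutions are algebraic integers of degree at most $\Delta$.

Choose a power of two $R\ge1+\max_i\|h_i\|_1$ of singly exponential length. The equation for a coordinate of largest modulus shows that all coordinates of all solutions have modulus at most $R$. If a coordinate $z$ is not real, then $z-\bar z$ is a nonzero algebraic integer of degree at most $\Delta^2$, with conjugates bounded by $2R$. Thus $|z-\bar z|\ge(2R)^{1-\Delta^2}$.

Take a power of two $T>(k+1)(2R)^{\Delta^2}$, again of singly exponential length, and put $\ell=\sum_iT^ix_i$. At a nonreal solution, the last nonreal coordinate dominates the imaginary part of $\ell$. Therefore the characteristic polynomial $q$ of multiplication by $\ell$ has a real root exactly when (1) has a real solution.

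Facts 1–3 make $q$ accessible; here $J$ is expanded as a sum over permutations. Finally, guess a multiplicity $j\le\Delta$ and apply fact 4 to

$$b=q^{(j-1)},\qquad e=\sum_{i<j}(q^{(i)})^2,\qquad w=(q^{(j)})^2 .$$

This tests for a real root of $q$ of multiplicity exactly $j$. The guess costs one more level of CH. □

**Proof of Theorem 8.** Take $\gamma$ and $\Lambda$ from Lemma 3 and its proof. Choose an integer $K=2^{\mathrm{poly}(S)}$ with

$$2^K\ge M2^n\Lambda,\qquad r\Lambda^2n^24^{\,n+1-K}\le\gamma/4 .$$

*A smooth threshold.* Following Newman [19], put

$$Q(u)=\prod_{i=0}^{2K}(2^Ku+2^i)^{2K},\qquad \sigma(u)=\frac{Q(u)}{Q(u)+Q(-u)}.$$

For all real $u$, the denominator is at least one, $0\le\sigma(u)\le1$, and $\sigma(-u)=1-\sigma(u)$.

If $2^{-K}\le u\le2^K$, some $2^i$ is within a factor two of $2^Ku$, so $Q(-u)/Q(u)\le9^{-K}$. Smaller $|u|$ are handled trivially, and negative $u$ by symmetry. We obtain

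$$\max(u,0)-u\,\sigma(u)\le2^{-K}\qquad(|u|\le2^K).\tag{2}$$

*Parametrized tables.* Give each node $Y$ of $\mathcal G$ its own real parameters: a list $\tau$ as in Lemma 6, vectors $c_0,\dots,c_M\in\mathbb R^M$, and numbers $\omega_0,\dots,\omega_M$. Define

$$p_Y(x)=\frac{\sum_{l=0}^M\omega_l^2\,\sigma(c_l\cdot g(x;\tau))}{1+\sum_{l=0}^M\omega_l^2}.\tag{3}$$

There are polynomially many parameters, because $\lambda\le C\log S$. Every real choice of them gives valid tables. So if the network is unsatisfiable, every choice has $\mathrm{err}(v)\ge\gamma$.

Suppose the network is satisfiable, and start from a solution. We replace its tables one at a time by tables of the form (3).

For the current node $Y$, take the values of $\tau$ that Lemma 6 supplies for the current tables, and abbreviate $g(x;\tau)$ to $g(x)$. Put

$$z=\sum_xp_Y(x)g(x),\qquad s(c)=\sum_x\sigma(c\cdot g(x))\,g(x).$$

Let $z'$ be the point nearest to $z$ in the convex hull of $\{s(c):\|c\|_2\le1\}$. If $z'\ne z$, let $c$ be the unit vector from $z'$ towards $z$. Then $z'$ maximizes $c\cdot{}$ over the hull. Since $|c\cdot g(x)|\le M2^n\le2^K$, inequality (2) gives

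$$\|z-z'\|_2\le c\cdot z-c\cdot s(c)\le2^{n-K}.$$

By Carathéodory's theorem, $z'=\sum_{l=0}^Mw_ls(c_l)$ for some convex weights $w_l$. Set $\omega_l=2^K\sqrt{w_l}$. Each entry of (3) then differs from $\sum_lw_l\sigma(c_l\cdot g(x))$ by at most $4^{-K}$. This contributes a further error of at most $M4^{n-K}\le2^{n-K}$. So the replacement moves $v$ by at most $2^{n+1-K}$.

The parameters of $Y$ are now frozen. They need not describe the other tables after those are replaced. When all nodes have been treated, $\mathrm{err}(v)\le\gamma/4$, and all parameters have modulus at most $2^K$.

*One inequality.* Write (3) as $a_{Y,x}/b_{Y,x}$, where

$$b_{Y,x}=\Big(1+\sum_l\omega_l^2\Big)\prod_l\big(Q(c_l\cdot g(x;\tau))+Q(-c_l\cdot g(x;\tau))\big).$$

Put $B=\prod_{Y,x}b_{Y,x}$, so that $B\ge1$ everywhere.

The expression $B\cdot P(E_j)$ is a sum over the assignments that satisfy $E_j$ and give the clause nodes their correct values. Each summand has one factor for every pair $(Y,x)$. If $x$ is the parent configuration of $Y$ in the assignment, that factor is $a_{Y,x}$ or $b_{Y,x}-a_{Y,x}$. Otherwise it is $b_{Y,x}$.

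Introduce further unknowns $y_1,\dots,y_r$ and define the integer polynomial

$$F=2B^2-\frac4\gamma\sum_{i=1}^r\big(\ell_i(Bv)-By_i^2\big)^2 .$$

It is built by a fixed number of nested exponential sums and products, so it is accessible by fact 1.

If the network is unsatisfiable, then $F\le-2B^2<0$ everywhere. If it is satisfiable, use the parameters above and $y_i^2=\max(0,\ell_i(v))\le\Lambda$. Then $F\ge B^2\ge1$ at a point whose coordinates are bounded by $2^K$. Lemma 7 completes the proof. □

**Proof of Lemma 9.** Substitute $u_j=2u_j'-1$ with $u_j'\in[1/2,1]$, so that all unknowns lie in $[\delta,1]$. Rewrite each equation as an equality between two nonempty sums of monomials with positive coefficients. Scale it so that the coefficients on each side sum to at most $1/2$. Let $\kappa\le1/2$ be a positive lower bound on all coefficients, and put $c=\kappa\delta^2$.

To *tie* conjunctions $F$ and $F'$, add a fresh isolated node $V$ and assess

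$$P(F\wedge V)=c,\qquad P(F'\wedge V)=c.$$

Since $V$ is independent of everything else, this can be satisfied exactly when $P(F)=P(F')\ge c$.

Represent each unknown by an isolated node whose probability is assessed to lie in its range. Tie the node for $r_i$ to $F_i$. Ties also provide independent copies of these nodes.

A monomial is the probability of a conjunction of fresh copies and one node whose probability is the coefficient. Tie this conjunction to a fresh node.

To add $a=P(R_1)$ and $b=P(R_2)$, where $a+b\le1/2$, take fresh nodes $J$ and $R_3$. Tie $\neg R_1\wedge J$ to $R_2$, and tie $\neg R_1\wedge\neg J$ to $\neg R_3$. Then

$$(1-a)P(J)=b,\qquad(1-a)(1-P(J))=1-P(R_3).$$

These equations force $P(R_3)=a+b$, and they are solved by $P(J)=b/(1-a)$.

Compute both sides of each equation in this way, and tie the results. For a solution of $\Phi$, every tied quantity is at least $c$, so all ties can be satisfied. Conversely, the ties force $\Phi$. □

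**Proof of Lemma 10.** *Hardness.* Take an existential sentence with summation operators. Name both sides of every atom by new variables, and convert the remaining ordinary formula to quadratic equations in the standard way. We obtain equations $t_1(x)=\dots=t_m(x)=0$, where each term has at most $s$ symbols and may use the constant $-1$.

Each term expands as

$$t(x)=\sum_{y\in\{0,1\}^s}c(y)\,x^{a(y)},\qquad c(y)\in\{-1,0,1\},\quad|a(y)|\le s,$$

with $c$ and $a$ computable in polynomial time. Indeed, the bits of $y$ select a summand at each addition and a value at each summation operator. We set $c(y)=0$ unless all unused bits are zero.

By the bound of Grigoriev and Vorobjov [12] (see [5, Theorem 7]), there is a polynomially bounded $k$ such that a solvable system has a solution with $|x_i|\le1/(2\varepsilon)$, where $\varepsilon=2^{-2^k}$. Put $z_i=\varepsilon x_i$, $z_0=\varepsilon$ and $a_0(y)=s-|a(y)|$.

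For each $i\ge0$, create roots $X_{i,1},\dots,X_{i,s}$ with common probability $(1+z_i)/2\ge1/4$. Lemma 9 enforces these equalities, and it enforces $z_0=\varepsilon$ by repeated squaring. Create fair roots for the bits of $y$. Put $\xi_{i,l}=2X_{i,l}-1$. Then

$$\Gamma=c(y)\prod_{i\ge0}\ \prod_{l\le a_i(y)}\xi_{i,l}$$

takes values in $\{-1,0,1\}$ and has expectation $2^{-s}\varepsilon^st(x)$.

Let $O$ be true if $\Gamma=1$, false if $\Gamma=-1$, and equal to a further fair root if $\Gamma=0$. Then $t(x)=0$ exactly when $P(O)=1/2$. One polynomial-size circuit of fan-in two computes the bits $O_1,\dots,O_m$ for all the equations. Let $w$ be its number of gates.

For bounded in-degree, make each gate a child of its inputs. Give probability zero to each incorrect assignment to a gate and its inputs, and assess $P(O_j)=1/2$.

For a star, instead make each gate a fair root, and add one child $Y$ of all circuit inputs and gates. Assess $P(Y\wedge I)=0$ for each incorrect local assignment $I$, and assess $P(Y)=2^{-w}$. The event that all gates are correct has probability $2^{-w}$, so it coincides almost surely with $Y$. The assessments $P(Y\wedge O_j)=2^{-w-1}$ now express the equations.

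*Membership.* If the in-degree is $O(\log S)$, quantify all table entries. The sum of products defining $P(E_j)$ is a polynomial-size term with summation operators.

In a forest of stars, let $Y$ be a node of $\mathcal G$ with at least two parents. These parents are roots with no other neighbour. Let $b_j(x)\in\{0,1\}$ indicate that their configuration $x$ agrees with $E_j$. The table $p_Y$ affects $v$ only through

$$\sum_xp_Y(x)\,P(x)\,b(x)\in\mathbb R^M.$$

As $p_Y$ varies, this vector ranges over a polytope. Each vertex is attained by the indicator table of $c\cdot b(x)>0$, for some $c$ such that $c\cdot b(x)\ne0$ whenever $b(x)\ne0$. After scaling, these sign conditions are linear inequalities $c\cdot b(x)\ge1$ or $c\cdot b(x)\le-1$. By Cramer's rule, $c$ can be chosen integral and of polynomial length.

By Carathéodory's theorem, we may take $p_Y$ to be a mixture of $M+1$ such tables. Quantify the mixture weights, the bits of the vectors $c$, and the entries of the remaining free tables.

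Threshold tables and clause tables are computed by small Boolean circuits. The output of such a circuit is a term with summation operators: sum, over all gate values, the output bit times the product of the gate-checking polynomials. Thus each $P(E_j)$ is again a polynomial-size term. □

**Proof of Lemma 11.** We reduce from the following NEXP-complete problem [21, Chapter 20]. The input is a set $T$ of tiles, horizontal and vertical compatibility relations, a corner tile $c_0$, and an integer $N$ in binary. The question is whether the $N\times N$ square can be tiled.

Let $L$ be the least power of two above $N$, and define $m$ by $2^m=2L^2$. Put $q=1/(|T|+2)$. Give the cell $(i,j)$, for $0\le i,j<N$, the position $1+iL+j$.

Two cell positions differ by $1$ exactly when the cells are horizontal neighbours. They differ by $L$ exactly when the cells are vertical neighbours. Call $(c,d,s)$, with $s\in\{1,L\}$, *forbidden* if tile $d$ may not lie $s$ positions after tile $c$.

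Introduce one *track* for each tile and one for each forbidden triple. Create $h$ fair roots, enough for their joint value $\mathrm{Sel}$ to name every track. Create roots $X_0,\dots,X_{m-1}$, and write $X=\sum_i2^iX_i$. Add two children $Y,Y'$ of all these roots.

We impose equations by Lemma 9, with $\delta=2^{-h-1}$. The required powers of $q$ are auxiliary unknowns, defined by repeated squaring and multiplication. First require

$$P(\neg X_i)\,(1+q^{2^i})=1\qquad(i<m).$$

Then $P(X=x)=\pi q^x$, where $\pi=P(X=0)\ge1-q$. In particular, every parent configuration has positive probability.

Next assess $P(Y\wedge\neg Y')=P(\neg Y\wedge Y')=0$. The two children are independent given their parents. So at every configuration their table entries satisfy $p(1-p')=(1-p)p'=0$, which gives $p=p'\in\{0,1\}$.

Let $f_a(x)=1$ if $Y$ is false when $\mathrm{Sel}=a$ and $X=x$, and let $f_a(x)=0$ otherwise. For each track $a$, introduce an unknown $A_a\in[0,1]$ with

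$$2^hP(Y\wedge\mathrm{Sel}=a)+\pi A_a=1.$$

This forces $A_a=\sum_xf_a(x)q^x$. Finally require

$$(1-q)(1-q^L)\sum_{c\in T}A_c=q(1-q^N)(1-q^{NL}),\tag{4}$$

$$q^sA_c+A_d=A_{(c,d,s)}\qquad\text{for each forbidden }(c,d,s),\tag{5}$$

and assess $P(Y\wedge\mathrm{Sel}=c_0\wedge X=1)=0$. All equations have degree at most two in the unknowns, and the construction takes polynomial time.

Suppose the network is satisfiable. Equation (4) says that

$$\sum_x\Big(\sum_{c\in T}f_c(x)\Big)q^x=\sum_{0\le i,j<N}q^{1+iL+j}.$$

Both sides are finite expansions in base $|T|+2$, with digits below the base. Their digits therefore agree. So every cell carries exactly one tile, and no other position carries any.

The same comparison in (5) gives $f_c(x-s)+f_d(x)\le1$ for all $x$, where $f_c$ is zero outside its range. Thus no forbidden pair occurs. The last assessment puts $c_0$ in the corner.

Conversely, given a tiling, let $f_c$ indicate the positions of tile $c$, and put

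$$f_{(c,d,s)}(x)=f_c(x-s)+f_d(x).$$

These functions take values in $\{0,1\}$, vanish at $0$, and are supported below $2^m$. On unused values of $\mathrm{Sel}$, let $Y$ be true. Take $Y'=Y$.

We have $A_a\le q/(1-q)\le1/2$, so $P(Y\wedge\mathrm{Sel}=a)\ge\delta$. Also $\pi$ and every $P(\neg X_i)$ are at least $1/2$. All equations and all range conditions of Lemma 9 hold. □

**Proof of Theorem 12.** (a) The class contains all edgeless graphs. It is $\exists\mathbb R$-complete to decide a system of equations $x=1$, $x+y=z$ and $xy=1$ over $[1/2,2]$ [1]. Rescale its unknowns to $[0,1]$ and apply Lemma 9 to the empty network. This proves hardness.

For membership, suppose first that the moral graph has treewidth $O(\log S)$. A tree decomposition of width $O(\log S)$ can be found in polynomial time [24]. Variable elimination then gives a polynomial-size arithmetic circuit for each $P(E_j)$ in the table entries, as in [8, Section 5]. Quantifying the entries and gate values gives an existential sentence of polynomial size.

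Now if $\mathcal C$ omits a star, its graphs have bounded degree, and they have bounded treewidth by [23]. Replacing each node in each bag by its family gives a bounded-width decomposition of the moral graph. So the preceding paragraph applies.

(b) A star plus isolated vertices is a subgraph of a larger star, so Lemma 10 gives hardness. Lemma 5 gives $\lambda=O(\log n)$, so Theorem 8 gives membership.

(c) The graphs of Lemma 11 are subgraphs of larger graphs $K_{2,t}$, so they belong to $\mathcal C$. Membership follows from Lemma 3. □

**Proof of Corollary 13.** The first three rows apply Theorem 12 to edgeless graphs, forests and graphs of treewidth at most $w$. Every $K_{2,t}$ has treewidth at most two. The fourth row was established in the proof of Theorem 12(a).

The last two rows follow from Lemmas 3, 10 and 11 and Theorem 8. To make a hard instance multi-connected under either reading, add a disjoint $S\times S$ grid, oriented with in-degree at most two and carrying no assessments. □
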